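# One Pop at a Time: A Simpler Proof of the TensorCast Top-K Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—How many entries of a factorized tensor must be evaluated before its $K$ largest are known? Araujo, Ribeiro and Faloutsos bound the cost of their greedy search by $KSF^{1+1/\alpha}$, for $F$ power-law factors of exponent $\alpha$ and $S$ time-steps. We prove this bound with one chain of four inequalities. The proof is (a) *local*, examining one factor during one iteration; (b) *self-contained*, using no lemma; (c) *general*, allowing arbitrary factor scales and time weights. A variation replaces $KS$ by $K+S-1$.**

## I. INTRODUCTION

Suppose that a forecast of who will use which hashtag is stored as a sum of $F$ non-negative rank-1 tensors. Can we extract its $K$ strongest predictions without expanding the sum? When may the search stop?

TensorCast [1] reads each factor in decreasing order, always advancing the factor with the largest unread score. The main theorem of that paper [1, Theorem 2] addresses the following problem.

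*Informal Problem.* ***Cost of Greedy Top-K Search***
**Given** $F$ non-negative factors whose slices decay like power-laws.
**Bound** the number of entries that the search evaluates.

The original argument estimates where the true answers lie, by comparing the factors with one another. We never locate the answers. We observe that *the search cannot read a score smaller than $1/F$ times the $K$-th score of the same list*, so each list only has to be compared with itself.

Our contributions are:

1) **Simplicity**: the bound follows from one line, inequality (2).
2) **Full strength**: we obtain the same constant under a weaker hypothesis, counting every iteration until the search halts (Theorem 2).
3) **Sharpness**: the bound improves to $(K+S-1)F^{1+1/\alpha}$, which is tight within a factor $2+o(1)$ (Theorem 3 and Observation 2).

Nothing after Theorem 2 is needed for its proof.

## II. BACKGROUND

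**Notation.** Table I lists the symbols.

TABLE I. SYMBOLS

| Symbol | Meaning |
|---|---|
| $K,\ S,\ F$ | Numbers of requested entries, time-steps and factors |
| $\circ$ | Outer product |
| $Q_f$ | Queue of factor $f$ |
| $h_f$ | Score at the head of $Q_f$ (0 if it is empty) |
| $U$ | $h_1+\dots+h_F$ |
| $\theta$ | $K$-th largest value among the distinct positions checked so far (0 if there are fewer than $K$) |

### A. Factorized Forecasts

Let $\boldsymbol A$, $\boldsymbol B$ and $\boldsymbol S$ be non-negative matrices of sizes $N\times F$, $M\times F$ and $S\times F$, with columns $\boldsymbol a_f$, $\boldsymbol b_f$ and $\boldsymbol s_f$. The forecast is

$$\hat{\mathcal X}=\sum_{f=1}^F \boldsymbol a_f\circ\boldsymbol b_f\circ\boldsymbol s_f .$$

The *score* of position $(i,j,k)$ in factor $f$ is $\boldsymbol A_{if}\boldsymbol B_{jf}\boldsymbol S_{kf}$. Its *value* is the sum of its $F$ scores, and so is at least each of them.

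The queue $Q_f$ delivers the positions with positive score in factor $f$, in non-increasing order of score, with ties in any order. Its implementation does not affect our counts.

### B. Power-law Slices

Let $\alpha>0$. We say that a matrix with positive entries $v_1\ge v_2\ge\cdots$, and zeros elsewhere, *follows a power-law with exponent at least $\alpha$* if

$$v_r\le (q/r)^{\alpha}\,v_q\qquad\text{whenever } q\le r. \tag{1}$$

The proof in [1] takes the $r$-th largest entry of $\boldsymbol a_f\circ\boldsymbol b_f$ to be $r^{-\alpha_f}$ and obtains its bound with $\alpha=\min_f\alpha_f$. This is a special case of (1). Note that (1) is preserved when the matrix is multiplied by a constant.

As in that proof, $\alpha$ measures the decay of score against rank. It should not be confused with the density exponent in [1, Lemma 1] (see Section V).

## III. RELATED WORK

### A. Top-K Sums over Sorted Lists

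The stopping rule and its correctness argument belong to the Threshold Algorithm of Fagin, Lotem and Naor [4], who also credit its independent discovery to Nepal and Ramakrishna and to Güntzer, Balke and Kießling. Stock et al. [6] apply it to factorized prediction models.

The closest idea to ours outside [1] is due to Cao and Wang [5]. Their distributed algorithm TPUT cuts each of $F$ lists at $1/F$ of a lower bound on the $K$-th total, and they analyze it under a condition on the slope of each list. The $1/F$ cut and the use of a scale-free slope condition such as (1) should be credited to them. TPUT computes its cut explicitly, whereas we show that the greedy search obeys such a cut automatically.

### B. Top-K Entries of Factorized Tensors

Sampling [7] and continuous optimization [8] give approximate or heuristic answers. TensorCast's search is exact. It was introduced in [1], which was later abridged [2] and extended [3]. Our comparison is with the proof printed in [1]. We have not examined the full texts of [2] and [3], and we know of no independent proof.

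The original proof is already short, and we keep its closing arithmetic. Table II shows what we remove. One of the removed steps is delicate: a search that has met every answer may have to keep running to certify them, and the argument in [1] does not examine the stopping test.

TABLE II. STEPS IN EACH PROOF

| Step | [1] | Here |
|---|:-:|:-:|
| Treat each slice as its own top-$K$ problem | ✓ | |
| Estimate the true $K$-th value from the slowest factor | ✓ | |
| Reduce to a worst-case element, equally deep in all factors | ✓ | |
| Compare different power-laws on a common scale | ✓ | |
| Pass from the depth of the answers to the length of the run | ✓ | |
| Read an inequality off the current iteration | | ✓ |
| Solve for the depth and multiply by $SF$ | ✓ | ✓ |

## IV. PROPOSED: A ONE-POP ANALYSIS

**Overview.** We state the search, recall why it is correct, and bound its cost. We then refine the count.

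### A. Greedy Search

```
input : queues Q_1, ..., Q_F and an integer K ≥ 1
output: R, the positions of the K largest values
1  R ← ∅
2  while U > 0 and U ≥ θ do
3      f ← a factor with the largest h_f
4      pop position p from Q_f and compute its value   // one check
5      R ← the (at most) K best positions of R ∪ {p}
6  return R
```
**Algorithm 1:** The Top-K search of [1].

The loop test follows the prose and the correctness proof of [1], whose pseudocode prints the inequality reversed. Stopping also when $U=\theta$ could only shorten the run. The test $U>0$ matters only when $\hat{\mathcal X}$ has fewer than $K$ positive entries. A position popped from several queues is charged each time.

**Theorem 1** ([1], after [4])**.** *Algorithm 1 returns $K$ positions of largest value, or all positions of positive value if there are fewer than $K$.*

*Proof.* The set $R$ holds the best checked positions. An unchecked position has score at most $h_f$ in each factor $f$, and hence value at most $U$. On exit, $U<\theta$ or $U=0$. $\square$

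### B. The Main Bound

**Theorem 2.** *If every matrix $\boldsymbol a_f\circ\boldsymbol b_f$ follows a power-law with exponent at least $\alpha$, then Algorithm 1 makes at most $KSF^{1+1/\alpha}$ checks.*

*Proof.* Call the entries of $Q_f$ with time index $k$ the *list* $(f,k)$. Its scores $w_1\ge w_2\ge\dots>0$, in queue order, are the positive entries of $\boldsymbol S_{kf}\,\boldsymbol a_f\circ\boldsymbol b_f$, so they satisfy (1). If the algorithm is about to pop $w_r$ with $r>K$, then

$$w_K\;\le\;\theta\;\le\;U\;\le\;Fw_r\;\le\;F\,(K/r)^{\alpha}\,w_K. \tag{2}$$

From left to right, the reasons are:

1) the first $K$ positions of the list have been checked, and each has value at least $w_K$;
2) the loop has not stopped;
3) $w_r$ is the largest of the $F$ heads;
4) the list satisfies (1).

Cancelling $w_K$ gives $r\le KF^{1/\alpha}$, which also holds when $r\le K$. So each of the $SF$ lists is popped at most $KF^{1/\alpha}$ times. $\square$

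The proof needs (1) only for $q=K$, and its first three inequalities hold for every non-negative input.

### C. Refined Complexity Analysis

Theorem 2 grants every time-step its own $K$ large entries. In fact the time-steps share them.

**Theorem 3.** *Under the hypothesis of Theorem 2, Algorithm 1 makes at most $(K+S-1)F^{1+1/\alpha}$ checks.*

*Proof.* Suppose that there is at least one iteration, and let $t>0$ be the score popped in the last one. Scores are popped in non-increasing order. Hence every popped score is at least $t$, and every score above $t$ is popped before the last iteration. When that iteration starts, $\theta\le U\le Ft$.

Fix $f$, and let $m_k$ be the number of scores above $Ft$ in list $(f,k)$. These scores belong to distinct, already checked positions of value above $\theta$. Therefore $\sum_k m_k\le K-1$.

Suppose that the $r$-th score of list $(f,k)$ is popped, and put $q=m_k+1$. If $r\ge q$, then

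$$t\le w_r\le (q/r)^\alpha w_q\le (q/r)^\alpha Ft .$$

Thus $r\le(m_k+1)F^{1/\alpha}$, which also holds when $r<q$. Summing over $k$, each of the $F$ queues is popped at most $(K-1+S)F^{1/\alpha}$ times. $\square$

## V. EXAMPLES

We consider two further questions:

Q1. **Robustness**: What if the slices satisfy (1) only approximately?
Q2. **Tightness**: Can the search really take this long?

### Q1 - Robustness

If (1) holds with an extra factor $C\ge1$ on its right side, then (2) gives at most $C^{1/\alpha}KSF^{1+1/\alpha}$ checks. We can also place the hypothesis directly on the factor vectors.

**Observation 1.** *Let $N\ge K$. Suppose that the sorted entries of $\boldsymbol a_f$ and $\boldsymbol b_f$ are proportional to $i^{-\alpha_f}$ and $j^{-\beta_f}$, where $\beta_f\ge\alpha_f\ge\alpha$. Then Algorithm 1 makes at most $HKSF^{1+1/\alpha}$ checks, where $H=\max_f\sum_{j\le M}j^{-\beta_f/\alpha_f}$.*

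*Proof.* A non-empty list has scores $c\,i^{-\alpha_f}j^{-\beta_f}$ for some $c>0$, so $w_K\ge cK^{-\alpha_f}$. Every score popped from it is at least $w_K/F$. This is immediate for the first $K$ scores, and follows from the first three inequalities of (2) for the others. Hence a popped pair $(i,j)$ satisfies $i\le KF^{1/\alpha_f}j^{-\beta_f/\alpha_f}$. Sum over $j$ and over the $SF$ lists. $\square$

Comparison with an integral gives $H\le1+\ln M$. It also gives $H\le\max_f\beta_f/(\beta_f-\alpha_f)$ when every $\beta_f>\alpha_f$.

### Q2 - Tightness

**Observation 2.** *Let $d=\lfloor F^{1/\alpha}\rfloor$. For all $K$ and $S$, some input satisfying (1) makes Algorithm 1 perform at least $\max(K,S)\,F(d-1)$ checks.*

*Proof.* Take $M=1$ and $\boldsymbol b_f=(1)$. Give each $\boldsymbol a_f$ the positive entries $r^{-\alpha}$ for $1\le r\le L$, arranged as follows.

- If $K\ge S$, take $L=Kd$ and $\boldsymbol s_f=(1,0,\dots,0)$. For each $r<K$, put the rank-$r$ entries of all factors in row $r$. Give every other entry its own row. Then $\theta\le K^{-\alpha}$ throughout the run.
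- If $K<S$, take $L=d$ and $\boldsymbol s_f=(1,\dots,1)$. Give every entry its own row. Then $\theta\le1$ throughout the run.

In both cases $\theta\le FL^{-\alpha}$. Until an entry of rank $L$ is popped, every head is at least $L^{-\alpha}$, so $U\ge FL^{-\alpha}$ and the loop continues. The greedy rule pops all entries of smaller rank first. There are $F(Kd-1)\ge KF(d-1)$ of these in the first case and $SF(d-1)$ in the second. $\square$

Since $K+S-1<2\max(K,S)$, Theorem 3 is tight within a factor $2+o(1)$ for fixed $\alpha$ as $F\to\infty$.

The example also shows why $\alpha$ must be read as a rank exponent. The quantiles of a density proportional to $z^{-2}$ decay like $1/r$. Such lists can require order $F^2$ checks, rather than $F^{3/2}$.

## VI. CONCLUSIONS

The TensorCast bound follows from comparing the score about to be popped with the $K$-th score of its own list. This analysis offers:

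1) **Simplicity**: four inequalities, each immediate from the algorithm or the hypothesis.
2) **Full strength**: the bound $KSF^{1+1/\alpha}$ for the whole run, with any factor scales and non-negative time weights.
3) **Sharpness**: a refinement that is additive in $K$ and $S$, with nearly matching examples.
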